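# A Coding Theorem for Reinforcement Learning with Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for reinforcement learning (RL) with perturbed rewards are meant to wrap around any RL algorithm, but their guarantees cover particular, mostly tabular, algorithms. We determine when a universal wrapper exists and what it costs. Suppose that rewards are deterministic, take $M$ values, and come from a class of VC (Natarajan) dimension $d$. They are observed through unknown, possibly adversarial confusion matrices whose diagonal leads each row by $\Delta$. We show that **every** $n$-episode algorithm, in **every** MDP of horizon $H$, can be simulated with $O(nd\Delta^{-2}\log(nHMd/\Delta))$ perturbed episodes, even if no state is visited twice. For binary rewards and large $n$, this is optimal up to a constant. Conversely, every class of infinite VC dimension has a problem on which noise raises the cost from $n$ to $2^{\Omega(n)}$. For arbitrary noise models, we give a polynomial-time reduction to supervised learning with noisy labels. It shows that for stochastic binary rewards and a known confusion matrix, the worst-case cost is quadratic in $n$, up to logarithmic factors.

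## 1 Introduction

An RL agent seldom observes the reward that its designer intended, because sensors, human raters and automatic verifiers all make mistakes. Wang, Liu, and Li (2020) model these mistakes by a confusion matrix $\mathbf C$. They estimate $\mathbf C$ by majority voting, replace each observed reward by an unbiased surrogate, and propose the result as a wrapper for any RL algorithm. For tabular $Q$-learning with a generative model and known $\mathbf C$, they bound the overhead by $O(\det(\mathbf C)^{-2})$. Three obstacles separate this guarantee from the general proposal:

- *Arbitrary Learners.* An algorithm may rely on exact reward values, in which case an unbiased estimate is no substitute.
- *No Repeated States.* With rich observations a state may never recur, so there is nothing to vote on.
- *Adaptive Data.* The learner chooses its next policy from the rewards it was given. One wrong reward can change all later data.

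In this paper, we ask whether a problem solvable with $n$ episodes of true rewards is solvable with about $n$ episodes of perturbed rewards. Two existing approaches give partial answers. The first trains a fresh reward predictor to error $1/n$ before each episode, as in forward training (Ross and Bagnell 2010). This costs order $n^2$ episodes. The second restarts the learner repeatedly while a noise-tolerant online classifier supplies its rewards. That guarantee needs finite Littlestone dimension, which excludes even a threshold on one real feature.

We show that a near-linear number of episodes suffices exactly when the VC dimension is finite. Our wrapper runs several copies of the learner, keeps revising their past rewards, and rewinds a copy when one of its rewards changes.

We make three contributions. (1) For any noise model, we reduce the simulation of an RL algorithm to i.i.d. learning with noisy labels, in polynomial time (Theorem 1). (2) For unknown confusion matrices that vary with state and time, we obtain an overhead of order $d\Delta^{-2}\log n$ (Theorem 2). (3) We prove matching lower bounds for all learners, whether or not they are wrappers (Theorem 3).

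### Related Work

**RL with Perturbed Rewards.** Everitt et al. (2017) show that unrestricted reward corruption defeats every agent. Wang et al. (2021) remove the need to know $\mathbf C$ for $Q$-learning. Chen, Zhu, and Perrault (2025) relabel rewards with a learned classifier and evaluate this empirically. Wang, Liu, and Jin (2023) give a black-box reduction for preference feedback, which needs bounded eluder dimension and repeated queries on one trajectory. Brukhim et al. (2025) show that Gaussian noise can make a real-valued bandit problem unlearnable. Our lower bounds use informative actions, as theirs do.

**Noisy Labels and Noisy Experts.** Natarajan et al. (2013) and Massart and Nédélec (2006) treat i.i.d. data. Ben-David, Pál, and Shalev-Shwartz (2009) and Wu, Grama, and Szpankowski (2023) treat online data. For a finite class, their mistake bounds with restarts already give an overhead logarithmic in the class size. Sriraman et al. (2026) and Lee, Gil, and Kang (2026) study imitation of noisy experts from finite classes. They show that noise is costly when it hides rare actions, which is also the mechanism of our quadratic lower bound. Joshi et al. (2025) obtain VC bounds from independent *clean* sequences, and Voitovych et al. (2026) obtain them from a simulator of the data process. Neither is available here, because the process depends on the rewards being recovered.

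**Ideas Used Here.** Rewinding and checking at multiple scales come from interactive coding (Schulman 1992) and noisy search (Feige et al. 1994). Those settings allow a message or query to be repeated. Stored trees of trajectories appear in Kearns, Mansour, and Ng (1999). Selection by pairwise tests follows Devroye and Lugosi (2001) and Baraud, Birgé, and Sart (2017). Li and Zhang (2025) compare policies at their first deviation. The random levels in Proposition 1 follow Rhee and Glynn (2015).

## 2 Problem Formulation and Preliminaries

### 2.1 RL with True Rewards

We consider an episodic MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal P,H\rangle$ with $M=|\mathcal R|\ge2$ reward levels. Its states, actions and dynamics are unrestricted. Each transition has a known feature $x\in\mathcal X$, which may be the transition itself, and a reward $r(x)$. Playing a policy $\pi$ gives a fresh trajectory $\tau\sim\mathbb P^\pi$ with features $x_1,\dots,x_H$.

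For $g:\mathcal X\to\mathcal R$, write $g(\tau)=(g(x_1),\dots,g(x_H))$. We say that $g$ *errs* on $\tau$ if $g(\tau)\ne r(\tau)$, and let $\mathrm{err}_\pi(g)$ be the probability of this under $\mathbb P^\pi$.

An *$n$-episode algorithm* $\mathsf A$ draws a random seed and then plays $n$ episodes. It chooses each policy from its seed and the earlier trajectories and rewards. A policy may depend on the states and actions of the current episode, but not on its rewards. Proposition 1 removes this restriction. The *transcript* consists of the seed, the trajectories and the rewards, and it determines the output of $\mathsf A$. On an impossible history, $\mathsf A$ may choose any policy.

The *dimension* of a class of reward functions is its Natarajan dimension, which equals the VC dimension when $M=2$. We use Natarajan's lemma (Shalev-Shwartz and Ben-David 2014, Lemma 29.4): for $d\ge1$, a class of dimension at most $d$ has at most
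$$(qM^2)^d\tag{1}$$
restrictions to any $q$ points. We assume the usual measurability conditions. The notation $\tilde O$ hides logarithmic factors.

### 2.2 RL with Perturbed Rewards

The agent now sees the trajectory, but receives perturbed feedback in place of the rewards. The noise does not affect the transitions.

**Definition 1.** A *$\delta$-simulation* of $\mathsf A$ is a procedure that uses only perturbed feedback and outputs a transcript whose law is within total variation distance $\delta$ of the transcript of $\mathsf A$ under true rewards.

A simulation inherits every guarantee on the output of $\mathsf A$. For example, if $\mathsf A$ returns an $\epsilon$-optimal policy with probability $p$, the simulation does so with probability at least $p-\delta$.

**Definition 2.** The noise has *margin* $\Delta>0$ if each observed reward $\tilde r$ at a feature $x$ satisfies
$$\mathbb P(\tilde r=r(x))\ge\mathbb P(\tilde r=b)+\Delta\qquad\text{for all }b\ne r(x),$$
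conditionally on the current trajectory and on all earlier observations.

Thus an adversary may choose a new confusion matrix at every step. For a fixed matrix, a positive margin is the condition under which majority voting finds the true reward.

## 3 Simulating Any Learner with Perturbed Rewards

We first describe the wrapper. We then give two rules for labeling its data: one is efficient and general, and the other is statistically optimal.

### 3.1 Relabeling and Rewinding

The wrapper keeps $K$ copies of $\mathsf A$, each with its own seed and its own tree. A *node* of depth $t\le n$ is a sequence $v=(y_1,\dots,y_t)$ of reward vectors in $\mathcal R^H$.

To *open* a node $v$ of depth less than $n$, we give $\mathsf A$ the trajectories stored at the ancestors of $v$, paired with the rewards $y_1,\dots,y_t$. We play the policy that it chooses once, and store the result at $v$.

Every open node $v$ carries a *label* $\hat y(v)\in\mathcal R^H$, which is our current guess of its rewards. The *current path* starts at the root and moves from $v$ to $(v,\hat y(v))$ until it reaches an unopened node. Changing a label therefore rewinds the copy. Abandoned branches are kept and can be resumed.

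> **Algorithm 1: Relabel and Rewind**
>
> **Input:** algorithm $\mathsf A$, number of copies $K$, labeling rule.
>
> 1. Draw $K$ independent seeds.
> 2. **For** rounds $j=1,\dots,2n$:
>    - In each copy, open the last node of the current path if its depth is less than $n$.
>    - Apply the labeling rule, which labels the new nodes and may relabel old ones.
> 3. **Return** the transcript on the current path of a uniformly random copy, or fail if that transcript is incomplete.

The *true nodes* of a copy are those reached from the root by following true rewards. A copy is *faithful* if all its open true nodes have correct labels. Labels on other nodes do not matter.

**Lemma 1.** *If after every round the expected number of unfaithful copies is at most $\eta K$, then Algorithm 1 is a $3\eta$-simulation.*

No copy has to be faithful throughout. It is enough that most copies are faithful at each time.

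### 3.2 Reduction to Learning with Noisy Labels

In this subsection the noise model is arbitrary. It enters only through a supervised learner.

**Definition 3.** A *denoiser* with range $\mathcal G$ receives a finite list of policies and parameters $\alpha,\beta$. It plays at most $m(\alpha,\beta)$ episodes, with policies drawn independently and uniformly from the list. From the perturbed feedback it returns $g\in\mathcal G$. With probability at least $1-\beta$, given the past, the average of $\mathrm{err}_\pi(g)$ over the list is at most $\alpha$.

By enlarging $m$ if necessary, we assume that $\alpha\, m(\alpha,\beta)$ is nonincreasing in $\alpha$.

**Replay rule.** Fix an integer $k$. In round $j$, let $b$ be the largest power of two dividing $j$, and let $B_j=\{j-b+1,\dots,j\}$. List the policies of all nodes opened in the rounds of $B_j$. If the list is nonempty, call the denoiser on it with $\alpha=1/(2k^2b)$ and $\beta=1/k$. Label these nodes by its output $g_j$.

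The output $g_j$ is accurate on fresh trajectories. However, we apply it to stored trajectories, and these determined the policies on which it was trained. The next lemma controls this dependence.

**Lemma 2.** *Let $(\tau_{i,t})_{t\le n_i}$, $i=1,\dots,K$, be independent sequences of fixed lengths $n_i\le n$. Suppose that, given its predecessors, $\tau_{i,t}$ has law $\mathbb P^{\pi_{i,t}}$, where $\pi_{i,t}$ is a function of those predecessors. Let $\mathcal G$ have dimension at most $d$. Then for every integer $k\ge1$ and all random variables $\hat g\in\mathcal G$ and $\lambda_i\in\{0,\dots,n_i\}$, however they depend on the sequences,*
$$
\mathbb E\,\#\{i:\hat g\text{ errs on some }\tau_{i,t},\ t\le\lambda_i\}
\le 2k\,\mathbb E\sum_i\sum_{t\le\lambda_i}\mathrm{err}_{\pi_{i,t}}(\hat g)+\frac{4K}{k}+5d\ln(4kKnHM^2).
$$

The lemma counts the sequences that contain an error, rather than the errors themselves. This is why it needs no sequential complexity measure.

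**Theorem 1.** *(Reduction) Suppose that a denoiser has a range of dimension at most $d$. Let $J=\lfloor\log_2(2n)\rfloor+1$ and $k=\lceil21J/\delta\rceil$. For a suitable $K=O(kd\log(kdnHM))$, Algorithm 1 with the replay rule is a $\delta$-simulation of any $n$-episode algorithm in any MDP. It plays at most*
$$2nK+J\cdot m\!\left(\frac1{4k^2n},\frac1k\right)$$
*episodes. It makes at most $2nK$ policy requests to $\mathsf A$, $2n$ calls to the denoiser and $2nKHJ$ evaluations of hypotheses. All other work takes polynomial time.*

For constant $\delta$, the cost is $\tilde O(nd)$ plus that of $O(\log n)$ supervised problems at accuracy about $1/n$. Forward training solves $n$ such problems.

The supervised term cannot be avoided. In an MDP with a single policy, a simulation produces $n$ clean i.i.d. trajectories. If $r$ lies in a class of dimension $d$, the standard VC bound turns these into a predictor with error $\tilde O(d/n)$.

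**Stochastic rewards.** Write a stochastic reward as $r(x,u)$, where $u$ is independent, unobserved and uniform on $[0,1]$. The replay rule never reads the rewards of stored trajectories. The wrapper may therefore attach its own $u$ to each stored transition, hide it from $\mathsf A$, and treat $(x,u)$ as the feature. Theorem 1 then applies unchanged.

**Corollary 1.** *Let $\mathcal R=\{0,1\}$ and let $\delta$ be constant.*

*(i) Suppose that rewards are deterministic and belong to a known class of dimension $d$. Suppose also that they are flipped independently, with unknown transition-dependent probabilities at most $(1-\Delta)/2$. Then $\tilde O(nHd/\Delta^2)$ episodes and $2n$ calls to empirical risk minimization suffice.*

*(ii) Suppose that rewards are Bernoulli, with a mean function in a known class of pseudo-dimension $d$. Suppose also that the flip rates $e_+,e_-$ are known and $\Delta=|1-e_+-e_-|>0$. Then $\tilde O(n^2H^2d/\Delta^2)$ episodes suffice.*

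### 3.3 Optimal Sample Complexity: Unknown Confusion Matrices

Now let $r$ be deterministic and belong to a known class $\mathcal F$. We replace majority voting at one state by voting across copies.

**Voting rule.** Fix a score $\phi(a,b,\tilde r)$ that is antisymmetric in $a,b\in\mathcal R$. To compare $g,g'\in\mathcal F$ in one copy, start at the root. While the node is open and $g,g'$ agree on its trajectory, move to the child given by their common label.

If the walk ends at an unopened node, the copy votes $0$. Otherwise let $x$ be the first feature of that node's trajectory at which $g$ and $g'$ differ, and let $\tilde r$ be the reward observed there. The copy votes $\phi(g(x),g'(x),\tilde r)$.

Let $V(g,g')$ be the sum of the $K$ votes. In each round, label all open nodes by
$$\hat g\in\arg\min_{g\in\mathcal F}\max_{g'\in\mathcal F}V(g',g).\tag{2}$$

**Theorem 2.** *(Upper Bound) Let $\mathcal F$ have dimension at most $d$, and assume one of the following.*

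*(i) The noise is unknown and has margin $\Delta$. Set $\kappa=\Delta^2/2$.*

*(ii) Rewards pass independently through a known, possibly singular, matrix $\mathbf C=(c_{a,y})$ with distinct rows. Set $\kappa=\frac1{16}\min_{a\ne b}\sum_y\frac{(c_{a,y}-c_{b,y})^2}{c_{a,y}+c_{b,y}}$, with $0/0=0$.*

*Then, for suitable $\phi$ and $K$, Algorithm 1 with the voting rule is a $\delta$-simulation of any $n$-episode algorithm in any MDP. The number of episodes is*
$$O\!\left(\frac{nd}{\kappa\delta}\log\frac{nHMd}{\kappa\delta}\right).$$

Wrong branches are chosen in response to the noise, so a fit to all stored data may overfit. A comparison that involves $r$, however, reads only true nodes, whose trajectories do not depend on the noise. Rule (2) uses this fact without knowing which nodes are true. We do not claim that (2) can be computed in time polynomial in $d$.

**Updates within an episode.** Some algorithms react to a reward before the episode ends. They too can be simulated at a cost near-linear in $n$, by first applying the following conversion.

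**Proposition 1.** *Let $r\in\mathcal F$ be deterministic, where $\mathcal F$ has dimension at most $d$. Let $\mathsf A$ play $n$ episodes and see each true reward immediately. Then some algorithm of the kind in Section 2.1 plays $\tilde O(nH^2d/\delta)$ episodes and reproduces the transcript of $\mathsf A$ within total variation distance $\delta$.*

## 4 Lower Bounds

A *problem over $\mathcal F$* is a set of MDPs with common states, actions, features and horizon, and with rewards in $\mathcal F$. It is *$n$-solvable* if, with true rewards, some $n$-episode algorithm returns a $1/4$-optimal policy with probability at least $0.9$ in every member.

In this section rewards lie in $\{0,1\}$ and are flipped independently with the *known* probability $(1-\Delta)/2$. The *noisy cost* of a problem is the least number of perturbed episodes with which some learner returns a $1/4$-optimal policy with probability at least $2/3$ in every member.

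**Theorem 3.** *(Lower Bound) Let $n\ge6$. In (a), (b) and (d), let $\Delta\le1/2$.*

*(a) For every $d\ge1$ there is a class of VC dimension $d$ with the following property. Whenever $n\ge12(d/\Delta)^{16}$, some $n$-solvable problem over it has $H=2$ and noisy cost $\Omega(nd\Delta^{-2}\log n)$.*

*(b) Let $\ell=\lceil28\ln(d/\Delta)\rceil$ and $d\ge\ell^2+2$. Over every class of VC dimension $d$, some $n$-solvable problem has $H=\ell+1$ and noisy cost $\Omega(nd\Delta^{-2}/\ell)$.*

*(c) Let $\Delta<1$. Over every class of infinite VC dimension, some $n$-solvable problem has $H=2$ and noisy cost at least $\frac14\left(\frac2{1+\Delta}\right)^{3\lfloor n/6\rfloor}$.*

*(d) For all sufficiently large $n\ge1/\Delta$, some $n$-solvable problem with Bernoulli rewards has horizon and pseudo-dimension $O(\log n)$, and noisy cost $\Omega\big(n^2\Delta^{-2}/(\log\log n)^2\big)$.*

Part (a) matches Theorem 2 up to a constant. In this worst case, unknown adversarial confusion matrices therefore cost no more than a known symmetric one. Part (b) shows that the factor $d/\Delta^2$ is needed for every class of sufficiently large dimension. Part (d) matches Corollary 1(ii) up to logarithmic factors.

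Combining part (c) with Theorem 2 at $\delta=0.2$ gives a dichotomy.

**Corollary 2.** *Fix a class $\mathcal F$ of binary reward functions and $\Delta\in(0,1)$. If $\mathcal F$ has finite VC dimension, every $n$-solvable problem over $\mathcal F$ has noisy cost $O(n\log(nH))$. Otherwise, some such problems have noisy cost $2^{\Omega(n)}$.*

## 5 Conclusions

A wrapper that makes every RL algorithm robust to perturbed rewards, at near-linear cost, exists for a class of deterministic binary rewards exactly when the class has finite VC dimension. It needs neither repeated states nor an estimate of the confusion matrix. It is efficient whenever the underlying supervised problem has an efficient learner with a range of polynomial dimension.

Our bounds are optimal in the worst case over problems, and particular problems, such as tabular ones, can be cheaper. They concern the learner's output. The best regret achievable during the simulation remains open.

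## Appendix A: Proofs

We analyze Algorithm 1 through a coupling. Draw $K$ independent transcripts of $\mathsf A$ with true rewards in advance, and call them the *clean transcripts*. Copy $i$ uses the seed of transcript $i$. When it opens its $t$-th true node, it receives the $t$-th trajectory of that transcript. All other episodes, and all noise, use fresh randomness.

This does not change the law of the algorithm. The policy at the $t$-th true node is the $t$-th policy of the transcript, and the algorithm has so far read only the preceding part of that transcript. For the same reason, given the history up to any round, the unread parts of the transcripts are independent continuations of $\mathsf A$. The open true nodes of each copy always form an initial segment of its true nodes.

**Proof of Lemma 1.** Call a copy *complete* once it has $n$ open true nodes. If an incomplete copy is faithful at the start of a round, its current path ends at its next true node, which it then opens.

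Hence a copy that is incomplete after $2n$ rounds was unfaithful at the start of more than $n$ rounds. All copies are faithful initially, so the expected number of incomplete copies at the end is at most $2n\eta K/n=2\eta K$. The expected number of copies that are unfaithful at the end is at most $\eta K$.

The current path of a complete and faithful copy is its clean transcript. The output therefore equals the clean transcript of an independently chosen copy with probability at least $1-3\eta$. ∎

**Proof of Lemma 2.** For each $(i,t)$, draw $k$ *ghost* trajectories from $\mathbb P^{\pi_{i,t}}$, independently given the sequences, $\hat g$ and the $\lambda_i$. Let $W_i$ be sequence $i$ together with its ghosts. The $W_i$ are independent. Given the part of $W_i$ before time $t$, its $k+1$ trajectories at time $t$ are i.i.d.

Set $Z_g(W_i)=1$ if $g$ errs somewhere in $W_i$ and, at the first time that it does, it errs only on the real trajectory. Otherwise set $Z_g(W_i)=0$. By exchangeability, $\mathbb EZ_g(W_i)\le1/(k+1)$ for each fixed $g$. With independent copies $W_i'$, Jensen's inequality gives
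$$\mathbb E\sup_g\sum_iZ_g(W_i)\le\frac{2K}k+\mathbb E\sup_g\sum_i\big[Z_g(W_i)-2Z_g(W_i')\big].$$

Swap each pair $W_i,W_i'$ independently with probability $1/2$, which preserves the joint law, and condition on the pairs before swapping. They contain at most $4kKnH$ features. By (1), $\mathcal G$ has at most $\Gamma=(4kKnHM^2)^d$ restrictions to them.

For a fixed restriction, the mean of $(3/2)^{Z_g(W_i)-2Z_g(W_i')}$ over the swap is $1$, $2/3$ or $35/36$. The product over $i$ therefore has mean at most $1$. Summing over restrictions and applying Jensen's inequality bounds the last expectation above by $\ln\Gamma/\ln(3/2)$. Thus
$$\mathbb E\sup_g\sum_iZ_g(W_i)\le2K/k+2.5\ln\Gamma.\tag{3}$$

For each index $i$ counted in the lemma, let $t_i\le\lambda_i$ be the time of the first error of $\hat g$ on the real sequence. Call $i$ *heavy* if $\sum_{t\le t_i}\mathrm{err}_{\pi_{i,t}}(\hat g)>1/(2k)$, and *light* otherwise. The number of heavy indices is at most $2k\sum_i\sum_{t\le\lambda_i}\mathrm{err}_{\pi_{i,t}}(\hat g)$.

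Condition on everything except the ghosts. If $i$ is light, a union bound shows that, with probability at least $1/2$, $\hat g$ errs on no ghost up to time $t_i$. In that case $Z_{\hat g}(W_i)=1$. The expected number of light indices is therefore at most twice the bound in (3). ∎

**Proof of Theorem 1.** Let $K$ be the least positive integer with $K\ge5kd\ln(4kKnHM^2)$. It has the stated order.

Say that block $B_j$ *spoils* a copy if $g_j$ errs on a true node that the copy opened during $B_j$. Condition on the history before the first round of $B_j$, and apply Lemma 2 to the unread parts of the clean transcripts with $\hat g=g_j$. If the denoiser succeeds, let $\lambda_i$ be the number of true nodes that copy $i$ opens during $B_j$. Otherwise let $\lambda_i=0$.

The denoiser's list has at most $Kb$ entries and includes the policies of all these nodes. Hence
$$\sum_i\sum_{t\le\lambda_i}\mathrm{err}_{\pi_{i,t}}(g_j)\le\frac{Kb}{2k^2b}=\frac K{2k^2}.$$
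The denoiser fails with probability at most $1/k$. The expected number of copies spoiled by $B_j$ is therefore at most
$$\frac Kk+\left(\frac Kk+\frac{4K}k+\frac Kk\right)=\frac{7K}k.$$

The binary expansion of $j$ partitions $\{1,\dots,j\}$ into at most $J$ maximal blocks $B_{j'}$. After round $j$, every node opened in such a block carries the label given by $g_{j'}$. So every unfaithful copy is spoiled by one of these blocks. Lemma 1 now applies with $\eta=7J/k\le\delta/3$.

At most $2nK$ nodes are opened, and each is labeled at most $J$ times. There are $J$ block lengths $b$. The denoiser calls for each length use at most
$$\frac{2n}b\,m\!\left(\frac1{2k^2b},\frac1k\right)\le m\!\left(\frac1{4k^2n},\frac1k\right)$$
episodes. ∎

**Proof of Corollary 1.** The denoiser keeps one uniformly random step $(x_i,\tilde r_i)$ from each of its $m$ episodes. These examples are i.i.d., and error $\alpha/H$ on their distribution gives trajectory error at most $\alpha$.

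(i) Under Massart noise with margin $\Delta$, empirical risk minimization has excess risk $O((d\log m+\log(1/\beta))/(m\Delta))$ with probability $1-\beta$ (Massart and Nédélec 2006). The excess risk of $g$ is at least $\Delta\,\mathbb P(g(x)\ne r(x))$. So $m(\alpha,\beta)=\tilde O(Hd/(\Delta^2\alpha))$, and Theorem 1 applies.

(ii) Let $p$ be the true mean function. Represent a mean function $g$ by $(x,u)\mapsto\mathbf 1\{u\le g(x)\}$. These maps have VC dimension at most $d$, and the error of $g$ on one step is $\|p-g\|:=\mathbb E|p(x)-g(x)|$.

Let $e_-$ be the rate of flips from $0$ to $1$. The surrogate reward $\hat r_i=(\tilde r_i-e_-)/(1-e_+-e_-)$ of Wang, Liu, and Li (2020) has conditional mean $p(x_i)$ and satisfies $|\hat r_i|\le1/\Delta$. With fresh uniform $u_i$, define the antisymmetric statistic
$$U(g,g')=\frac1m\sum_i\operatorname{sgn}\big(g(x_i)-g'(x_i)\big)\Big(2\hat r_i-\mathbf 1\{u_i\le g(x_i)\}-\mathbf 1\{u_i\le g'(x_i)\}\Big).$$
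Then $\mathbb EU(p,g)=\|p-g\|$, and the summands are bounded by $4/\Delta$.

The summands of $U(p,g)$ depend on $g$ only through the comparisons $g(x_i)\ge p(x_i)$, $g(x_i)>p(x_i)$ and $g(x_i)\ge u_i$. By (1), they form at most $(4m)^{3d}$ vectors. The VC inequality gives, with probability $1-\beta$,
$$Y:=\sup_g\big|U(p,g)-\|p-g\|\big|=O\!\left(\Delta^{-1}\sqrt{(d\log m+\log(1/\beta))/m}\right).$$

Return a minimizer $\hat g$ of $\max_{g'}U(g',g)$. Then $U(p,\hat g)\le\max_{g'}U(g',p)\le Y$, so $\|p-\hat g\|\le2Y$. Thus $m(\alpha,\beta)=\tilde O(H^2d/(\Delta^2\alpha^2))$, and Theorem 1 applies. ∎

**Proof of Theorem 2.** We first choose $\phi$ so that, when the true reward is $a$ and $b\ne a$,
$$\mathbb E\big[e^{-\phi(a,b,\tilde r)}\mid\text{past}\big]\le e^{-\kappa}.\tag{4}$$

In case (i), let $\phi=\Delta z$ with $z=\mathbf 1\{\tilde r=a\}-\mathbf 1\{\tilde r=b\}$. Here $|z|\le1$ and $\mathbb Ez\ge\Delta$. Hoeffding's lemma bounds the left side of (4) by $e^{-\Delta^2+\Delta^2/2}$.

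In case (ii), let $\phi=z/4$ with $z=(c_{a,\tilde r}-c_{b,\tilde r})/(c_{a,\tilde r}+c_{b,\tilde r})$. Put $\chi=\sum_y(c_{a,y}-c_{b,y})^2/(c_{a,y}+c_{b,y})$. Writing $c_{a,y}$ as half the sum plus half the difference of $c_{a,y}$ and $c_{b,y}$ gives $\mathbb Ez=\chi/2$. Also $\mathbb Ez^2\le\chi$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the left side of (4) is at most $1-\chi/16\le e^{-\kappa}$.

Now condition on the clean transcripts. The noise uses fresh randomness, so (4) still holds. The transcripts contain at most $KnH$ features, so $\mathcal F$ has at most $\Gamma=(KnHM^2)^d$ restrictions to them.

For $g\in\mathcal F$, mark in each transcript the first step at which $g$ differs from $r$, if there is one. Let $D(g)$ be the number of marked steps observed so far. After any round, $D(g)$ is the number of copies that would be unfaithful under the labels of $g$. The walk for the pair $(r,g)$ follows true nodes, so $V(r,g)$ is the sum of the scores at the observed marked steps. Both quantities depend only on the restriction of $g$.

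Reveal the noisy rewards one at a time. Whether the next one belongs to a marked step is determined before its noise is drawn. By (4), $\exp(\kappa D(g)-V(r,g))$ is a supermartingale that starts at $1$. At the end of any fixed round, the variable
$$Y=\max_{g\in\mathcal F}\big[\kappa D(g)-V(r,g)\big]$$
therefore satisfies $\mathbb Ee^Y\le\Gamma$, and so $\mathbb EY\le\ln\Gamma$.

By antisymmetry, $V(g,r)=-V(r,g)\le Y$ for every $g$. Since $r\in\mathcal F$, rule (2) gives
$$V(r,\hat g)\le\max_gV(g,\hat g)\le\max_gV(g,r)\le Y.$$
Hence $\kappa D(\hat g)\le Y+V(r,\hat g)\le2Y$, and the expected number of unfaithful copies is at most $2\ln\Gamma/\kappa$.

Let $K$ be the least positive integer with $K\ge6d\ln(KnHM^2)/(\kappa\delta)$. Lemma 1 gives a $\delta$-simulation, and it plays at most $2nK$ episodes. ∎

**Proof of Proposition 1.** Consider one episode of $\mathsf A$, given its history, and let $P$ be the law of its trajectory. For $g=(g_1,\dots,g_H)\in\mathcal F^H$, let $\pi[g]$ be the policy that runs $\mathsf A$ and feeds it $g_h(x_h)$ as the reward at step $h$. The measures $\mathbb P^{\pi[g]}$ and $P$ agree on the trajectories that $g$ labels correctly. In particular, $g$ has the same error probability under both.

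The law of $x_h$ under $\pi[g]$ depends only on $g_1,\dots,g_{h-1}$. We can therefore fit the components in turn, on fresh episodes, each to error $2^{-j}/H$. By the realizable PAC bound, $\tilde O(2^jH^2d)$ episodes give a predictor $g^j$ with $P(g^j\text{ errs})\le2^{-j}$, with high probability.

We use levels $j=1,\dots,I$. Regard these predictors as drawn in advance, but pay for each only when it is needed. Suppose that all the fits succeed. Let $S_j$ be the set of trajectories on which $g^1,\dots,g^{j-1}$ err and $g^j$ does not. These sets are disjoint, $P(S_j)\le2^{1-j}$, and their union has probability at least $1-2^{-I}$.

An *attempt* picks level $j$ with probability $2^{-j}$, and does nothing with the remaining probability. It plays $\pi[g^j]$ for $2^j$ episodes and draws $i$ uniformly from $\{1,\dots,B\}$. It outputs the $i$-th trajectory that lies in $S_j$, if there is one.

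The number $N_j$ of trajectories in $S_j$ is binomial with mean $2^jP(S_j)\le2$. Hence $\mathbb E[N_j\mathbf 1\{N_j>B\}]\le(2^B/B!)\,\mathbb EN_j$. The output of an attempt has the sub-probability law
$$\sum_{j\le I}2^{-j}\,\frac{\mathbb E\min(N_j,B)}B\,P(\cdot\mid S_j)\le\frac PB,$$
whose total mass is at least $(1-2^{-I}-2^B/B!)/B$.

Choose $I,B=O(\log(n/\delta))$ with $2^{-I}+2^B/B!\le\delta/(3n)$, and repeat attempts until one gives an output. That output is within $\delta/(3n)$ of $P$. The expected number of attempts is at most $2B$, and each has expected cost $\sum_j2^{-j}\tilde O(2^jH^2d)=\tilde O(H^2d)$.

Do this for all $n$ episodes, with confidence chosen so that some fit fails with probability at most $\delta/3$. By Wald's identity, the expected cost before the first episode with a failed fit is $\tilde O(nH^2d)$. Aborting at $3/\delta$ times this bound adds at most $\delta/3$ to the error. ∎

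**The lock construction.** All parts of Theorem 3 use one family of MDPs. Put $L=\lfloor n/6\rfloor\ge n/12$, and fix features $x^0$ and $x^1$ with rewards $0$ and $1$.

A parameter $\theta$ specifies the rewards, a set of *valid keys*, and the law of a *probe*. A probe is a sequence of at most $H-1$ features, possibly with a visible tag. An MDP in the family is given by $\theta$ and a *secret* $w\in\{1,\dots,T\}$. The agent makes a single decision, at the start of each episode:

- *Probe.* The next state records a random probe, and the episode passes through its features.
- *Try a key.* If the key is valid, then with probability $1/L$ the next state displays $w$. Otherwise the next state is blank.
- *Claim a number.* If the number is $w$, all $H$ transitions have feature $x^1$. Otherwise the next state is blank.

All remaining transitions have feature $x^0$. The correct claim has value $H$, and every other action has value at most $H-1$. A $1/4$-optimal policy therefore claims $w$ with probability at least $3/4$.

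**Lemma 3.** *(i) Suppose that, for every $\theta$, a valid key can be found from $3L$ probes with true rewards with probability at least $0.95$. Then the problem is $n$-solvable.*

*(ii) Suppose that, under some prior on $\theta$, every rule that maps $N$ noisy probes to a key finds a valid key with probability at most $\sigma$. If $N\sigma\le L/3$ and $T=12(N+1)$, then the noisy cost exceeds $N$.*

**Proof of Lemma 3.** (i) Trying a valid key $3L$ times reveals $w$ with probability at least $1-e^{-3}>0.95$.

(ii) Draw $w$ uniformly and independently of $\theta$. Give an $N$-episode learner $N$ noisy probes in advance, and play its output policy in one extra episode.

Consider a fictitious run in which every try and every claim leads to the blank state. Its keys and claims depend only on the probes and on independent randomness. Each of its at most $N$ tries would reveal $w$ with probability at most $\sigma/L$. Each of its at most $N+1$ claims is correct with probability $1/T$.

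The real run agrees with the fictitious one until one of these events occurs. The final claim is thus correct with probability at most $1/3+1/12$. So the output is $1/4$-optimal with probability at most $\frac43\cdot\frac5{12}<\frac23$. ∎

**Proof of Theorem 3.** We use the following consequence of the Cauchy–Schwarz inequality, for joint laws $P$ and $Q$ of the parameter and the probes:
$$P(E)\le\sqrt{Q(E)\;\mathbb E_Q(dP/dQ)^2}.\tag{5}$$
Suppose that a reward has mean $q$ under $P$ and is zero under $Q$. The likelihood ratio of one noisy observation of it has second moment
$$1+\frac{4q^2\Delta^2}{1-\Delta^2}\le1+6q^2\Delta^2\qquad(\Delta\le1/2).\tag{6}$$

(a) Besides $x^0$ and $x^1$, take $d$ infinite groups of features. The class consists of the functions that equal $1$ on exactly one feature of each group. It has VC dimension $d$.

Use $L$ features from each group, and let $\theta$ choose the rewarded one uniformly and independently in each group. A probe is one uniformly random feature among these $dL$. A key is one of these features, and it is valid if its reward is $1$. Lemma 3(i) applies because $(1-1/L)^{3L}<0.05$.

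Let $N=\lfloor dL\ln L/(12\Delta^2)\rfloor$. Fix a group, and let $Q$ generate the probes as if all rewards in that group were zero. Under $Q$, the key is the group's chosen feature with probability at most $1/L$. By (6), the second moment in (5) is at most $(1+6\Delta^2/(dL))^N\le\sqrt L$. Summing over the groups gives $\sigma\le dL^{-1/4}$.

Since $\ln L\le3L^{1/8}$ and $L\ge(d/\Delta)^{16}$,
$$\frac{N\sigma}L\le\frac{d^2\ln L}{12\Delta^2L^{1/4}}\le\frac14.$$
Lemma 3(ii) gives the bound.

(b) Choose $x^0$ and $x^1$ from a shattered set of size $d$. Arrange other points of that set in $\ell$ columns of size $G=\lfloor(d-2)/\ell\rfloor\ge\ell$. A *tuple* consists of one feature from each column. The parameter $\theta$ assigns independent fair rewards to these features, and an independent uniform tag in $\{1,\dots,T'\}$ to each tuple.

With probability $1/L$, a probe is a uniformly random tuple with its tag. Otherwise it is empty. A valid key is a tuple together with its tag and its $\ell$ rewards. One nonempty probe with true rewards gives a valid key, so Lemma 3(i) applies.

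Let $N=\lfloor LG/(12\Delta^2)\rfloor$. A key whose tuple was never probed is valid with probability at most $1/T'$. Now condition on a given probe being the tuple $z$, and let $E$ be the event that the rewards listed in the key equal $r(z)$. Let $Q$ replace every observed reward at the features of $z$ by a fair coin. Then $Q(E)=2^{-\ell}$.

Each observation of a feature of $z$ contributes a factor $1+\Delta^2$ to the second moment. The given probe thus contributes $(1+\Delta^2)^\ell$, and each other probe contributes
$$1+\frac{(1+\Delta^2/G)^\ell-1}L\le1+\frac{2\ell\Delta^2}{LG}.$$
By (5),
$$P(E)\le\left(\tfrac12\cdot\tfrac54\cdot e^{1/6}\right)^{\ell/2}\le(3/4)^{\ell/2}\le(\Delta/d)^4.$$

Summing over the probes gives $\sigma\le(N/L)(\Delta/d)^4+1/T'$. Since $N/L\le d/(12\Delta^2)$, we have $N\sigma\le L/3$ for large $T'$. Lemma 3(ii) gives the bound.

(c) Take a shattered set consisting of $x^0$, $x^1$ and $D$ further features. Give those $D$ features independent fair rewards. A probe is one of them, chosen uniformly. A valid key lists $3L$ distinct ones with their rewards. Lemma 3(i) applies for large $D$.

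Let $N=\lfloor\frac14(2/(1+\Delta))^{3L}\rfloor$. With probability at least $1-N^2/D$, no feature is probed twice. Given such probes, the rewards are independent, and each can be guessed with probability at most $(1+\Delta)/2$. Hence
$$\sigma\le\left(\frac{1+\Delta}2\right)^{3L}+\frac{N^2}D.$$
For large $D$ this gives $N\sigma\le1/3$, and Lemma 3(ii) applies.

(d) Let $\ell=\lceil28\ln(n/\Delta)\rceil=O(\log n)$ and $q=\ln(20\ell)/(3L)$. For large $n$, we have $q\le1$. Take $\ell$ pairs of features. In each pair, $\theta$ independently chooses a uniformly random member to have a Bernoulli$(q)$ reward, and the other member has reward zero. The class has $2^\ell$ elements, so its pseudo-dimension is at most $\ell$.

A probe passes through all $2\ell$ features. The only valid key is $\theta$. With true rewards, $3L$ probes identify $\theta$ except with probability at most $\ell e^{-3Lq}=0.05$, so Lemma 3(i) applies.

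Let $N=\lfloor1/(18q^2\Delta^2)\rfloor$, and let $Q$ set all these rewards to zero. By (5) and (6),
$$\sigma\le\left(2^{-\ell}e^{6N\ell q^2\Delta^2}\right)^{1/2}\le\left(e^{1/3}/2\right)^{\ell/2}\le(\Delta/n)^4.$$
Since $N\le n^2/\Delta^2$, we have $N\sigma\le L/3$. By Lemma 3(ii), the noisy cost is at least
$$\frac{L^2}{2\Delta^2\ln^2(20\ell)}=\Omega\!\left(\frac{n^2}{\Delta^2(\log\log n)^2}\right).\qquad∎$$
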